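# Tight bounds on the number of gradient probes for weighted sum-rate maximization in large cognitive radio multiple access channels

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Zhao and Lu observed that their iterative water-filling algorithm for the cognitive multiple access channel converges in about two iterations, for every number $K$ of users that they simulated. This article determines how far that behavior can be guaranteed. We consider algorithms that learn about the channels through *probes*. A probe returns the weighted sum-rate and its gradient at one feasible power vector. For large $K$ and $(\log K)^{-1/10}\le\varepsilon\le 1/2$, the worst-case number of probes needed for relative error $\varepsilon$ is
$$\Theta\!\left(\frac{\log K}{\sqrt{\varepsilon}\,\log\log K}\right)$$
in each of three settings:

- single-antenna users, exact probes, and deterministic algorithms that treat indistinguishable users alike, as water-filling does;
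- single-antenna users, probes with adversarial relative error $K^{-1/3}$, and all randomized algorithms;
- users of arbitrary rank, exact probes, and all deterministic algorithms.

One monotonic feasible-point algorithm attains the bound for all weights, channels and power limits. In the hard instances, the number of base station antennas grows with $K$ and is at most $K^{1/90}+1$. In the same settings, a fixed number $T$ of probes can guarantee only a fraction $K^{-\Theta(1/T)}$ of the optimum.

**Keywords:** Multiple access channel (MAC), Cognitive radio (CR), Weighted sum-rate, Water-filling, Mixed constraints, Oracle complexity, Lower bounds

## 1 Introduction

In a cognitive radio (CR) network with concurrent access, the secondary users (SUs) obey individual peak power limits. They also share an interference limit that protects the primary users (PUs). Their powers are usually computed iteratively. The effective gain of each SU is evaluated under the current powers, and the powers are then revised. It is important to know how the number of these rounds scales with the number $K$ of SUs.

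For non-CR systems, iterative water-filling was developed for the sum-rate in [2,3] and for the weighted sum-rate in [4]. For CR systems, a dual method was given in [5]. He, Zhao and Lu [1] then proposed the water-filling algorithm AWCR for the single-input multiple-output (SIMO) MAC with weights and mixed constraints; see also [6]. They proved convergence and reported that two iterations suffice in simulations with four antennas and up to 110 SUs. This raises the question of whether any algorithm using the same information has a worst-case round count independent of $K$.

The closest general guarantees come from experimental design. Multiplicative updates maximize a log-determinant over the simplex, to additive error $\varepsilon$ per dimension, with $O(\varepsilon^{-1}\log K)$ gradients [7–9]. That problem has no peak limits. The rates in [10] are faster in $\varepsilon$ but have a setup cost that depends on conditioning, and first-order lower bounds for the design problem are listed there as open. Parallel algorithms for submodular maximization handle packing constraints in polylogarithmically many rounds, with ratio $1-1/e-\varepsilon$ [12].

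Lower bounds are known for entropy-smooth functions [11], for general submodular functions [13,14], and for distributed covering problems [15]. Those hard instances are not given as Gaussian sum-rates, so they do not answer the question above.

Compared with these studies, this article contributes the following.

(i) We give an algorithm with relative error $\varepsilon$ that uses $O(\varepsilon^{-1/2}\log K/\log\log K)$ gradient probes when $K$ is large and $\varepsilon\ge(\log K)^{-1/10}$. The constant is absolute. To our knowledge, no earlier guarantee for this problem is both sublogarithmic in $K$ and uniform over the channels and the number of antennas.

(ii) We prove a matching lower bound in the three settings of the abstract, using equal weights and a growing number of antennas. It applies to AWCR in exact arithmetic with any rule for the scale factor.

(iii) In these settings, two rounds can lose a polynomial factor in $K$. For a fixed number $T$ of rounds, the best possible factor is $K^{\Theta(1/T)}$.

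Several ideas are borrowed. The reweighting of violators follows Clarkson [18]. Trading a large multiplier against a bounded number of other steps is the source of the $\log/\log\log$ bounds in [16,17]. The averaging in Section 4 is the proof of Shearer's lemma [19]. The hard instances combine shrinking hidden layers [13–15] with a chain like Nesterov's [20]. Their analysis uses a symmetry and concentration argument as in [21], and vertex rounding as in [22].

Section 2 describes the model. Section 3 presents the algorithm, and Section 4 proves its convergence rate. Section 5 constructs the hard instances. The lemmas are proved in the appendices.

The notation is as follows. For a matrix, $|\mathbf A|$ is the determinant and $\dagger$ is the conjugate transpose. For vectors, $\|x\|=\sum_k|x_k|$, and inequalities, $\min$, $\max$ and $(\cdot)_+$ act entrywise. The vector $x_J$ equals $x$ on the index set $J$ and is zero elsewhere. Logarithms are natural. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

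## 2 The cognitive MAC and its probes

We use the model of [1]. SU $k$ has a nonzero channel row vector $\mathbf h_k$, gain $g_k=\mathbf h_k\mathbf h_k^\dagger$ and power $S_k\in[0,P_k]$. The interference limit is $\sum_k g_kS_k\le P_t$. The noise and the PU signals together have a positive definite covariance $\mathbf C_0$. The weights $w_1\ge\dots\ge w_K\ge w_{K+1}=0$ are not all zero, and $\eta_i=w_i-w_{i+1}$. Put
$$x_k=g_kS_k/P_t,\qquad c_k=\min\{1,g_kP_k/P_t\}>0,\qquad \mathbf Q_k=(P_t/g_k)\,\mathbf h_k^\dagger\mathbf h_k .$$
The weighted sum-rate is
$$f(x)=\sum_{i=1}^K\eta_i\log\frac{|\mathbf Y_i(x)|}{|\mathbf C_0|},\qquad \mathbf Y_i(x)=\mathbf C_0+\sum_{k\le i}x_k\mathbf Q_k. \tag{1}$$
It is maximized over $V=\{x:0\le x\le c,\ \|x\|\le1\}$. Let $x^*$ be a maximizer and $f^*=f(x^*)>0$. A point $x\in V$ has *relative error* $\varepsilon$ if $f(x)\ge(1-\varepsilon)f^*$. We assume $\|c\|>1$, since otherwise $c$ is optimal.

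In the *arbitrary-rank model*, each $\mathbf Q_k$ may be any positive semidefinite matrix of trace $P_t$. This describes multi-antenna or multi-carrier SUs with fixed precoders. Our upper bounds hold in this larger model.

Differentiation gives
$$\nabla_kf(x)=\sum_{i\ge k}\eta_i\operatorname{Tr}(\mathbf Q_k\mathbf Y_i^{-1}),\qquad x\cdot\nabla f(x)=\sum_i\eta_i\operatorname{Tr}(\mathbf I-\mathbf C_0\mathbf Y_i^{-1}). \tag{2}$$
Matrix inversion reverses the semidefinite order. Hence the following properties hold on the whole nonnegative orthant.

- **(P1)** $f$ is concave and nondecreasing, and $f(0)=0$. In particular, $x\cdot\nabla f(x)\le f(x)$.
- **(P2)** If $y\ge ax$ with $0<a\le1$, then $\nabla f(y)\le\nabla f(x)/a$.
- **(P3)** If $y\ge x$, then $y\cdot\nabla f(y)\ge x\cdot\nabla f(x)$.

We need two consequences. For $0\le d\le x$ and $0\le\sigma<1$, concavity at $x-\sigma d$ and (P2) give
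$$f(x-\sigma d)\ge f(x)-\frac{\sigma}{1-\sigma}\,d\cdot\nabla f(x). \tag{3}$$
For $y,u,v\ge0$ and $\sigma>0$,
$$f(u+v)-f(y)\le\Big(1+\frac1\sigma\Big)\big[f(y+\sigma u)-f(y)\big]+\nabla f(y)\cdot(v-y). \tag{4}$$
To prove (4), put $y'=y+\sigma u$ and start from $f(u+v)\le f(y')+\nabla f(y')\cdot(u+v-y')$. Concavity gives $u\cdot\nabla f(y')\le[f(y')-f(y)]/\sigma$. The other two terms are bounded by (P2) and (P3).

**Definition 2.1** (Probe). A *$\delta$-accurate probe* at $x\in V$ returns numbers $\hat f(x)$ and $\hat\nabla_kf(x)$, $1\le k\le K$. Each lies between $1-\delta$ and $1+\delta$ times the true value. The errors may be adversarial and may depend on the history. The probe is *exact* if $\delta=0$. An algorithm knows the weights and $c$, and learns about the $\mathbf Q_k$ only through probes. Its computation is unrestricted.

**Definition 2.2** (Anonymous algorithm). A deterministic algorithm is *anonymous* if it obeys the following rule on instances with equal weights. Whenever two SUs have the same limit $c_k$ and the same reported derivatives in all probes so far, they get equal entries in the next probe or in the output.

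**Remarks 2.1.** With equal weights, an iteration of AWCR maximizes $\sum_k\log(1+a_kz_k)$ over $z\in V$. Here $a_k$ is the normalized effective gain from Equation (22) of [1]. The iteration then moves from $x$ toward the maximizer. For unit weights,
$$\nabla_kf(x)=\frac{a_k}{1+a_kx_k},$$
so an exact probe determines this subproblem. The subproblem has a unique solution, which is symmetric in SUs with equal data. Hence AWCR is anonymous.

## 3 Algorithm SAM

The algorithm, called SAM (search and move), keeps an operating point and a vector of small trial powers. It moves the operating point when the trial powers show a definite gain. Otherwise, it multiplies the trial powers of the promising SUs by a large factor.

### 3.1 The initial allocation

**Proposition 3.1.** *Let $T\ge1$ and $\delta\le1/3$. With $T$ probes that are $\delta$-accurate, an anonymous algorithm finds $z\in V$ with*
$$f(z)\ge \frac{f^*}{9T(2K)^{1/T}} .$$

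*Proof of Proposition 3.1.* Let $M=(2K)^{1/T}$. Start from $z=c/(2K)$ with all SUs active, and repeat the following $T$ times. Probe $z$, deactivate every SU with $\hat\nabla_kf(z)\le4MT\hat f(z)$, and multiply $z_k$ by $M$ for the SUs that remain active.

An SU that remains active has $\nabla_kf(z)\ge2MTf(z)$. By (P1), these SUs have total power at most $1/(2MT)$. Each round therefore adds at most $1/(2T)$ to $\|z\|$, which starts at no more than $1/2$. Also $z\le c$ throughout, so $z$ stays in $V$.

At the end, an active SU has $z_k=c_k$. An inactive SU has $\nabla_kf(z)\le8MTf(z)$, because this held when it was deactivated and $z$ has only increased. Thus
$$f^*\le f(\max\{x^*,z\})\le f(z)+\nabla f(z)\cdot(x^*-z)_+\le(1+8MT)f(z).\qquad\square$$

### 3.2 Algorithm SAM and its implementation

The inputs are $0<\varepsilon\le1/2$ and a multiplier $A\ge2$. Let $\kappa_0\le10^{-4}$ be a small positive absolute constant, fixed in Section 4. Put
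$$\kappa=\kappa_0\varepsilon^{3/2},\qquad R=\Big\lceil\frac{2\log(2K)}{\log A}\Big\rceil,\qquad N=\Big\lceil\frac{300R}{\sqrt\varepsilon}\Big\rceil,\qquad H=\log(18AR),$$
$$\theta=\kappa^3,\qquad \alpha=\frac{\kappa^4}{10H},\qquad \tau=\frac{\kappa^2\alpha}{A}.$$
The probes are $\delta$-accurate with $\delta\le\kappa^2$.

**Algorithm SAM:**

(1) Compute $z$ by Proposition 3.1 with $T=R$. Let $x$ be the point with $\|x\|=1-\theta$ on the segment from $(1-\theta)z$ to $c$. Set $e=x$, and set $r_k=\theta/(2K)$ for all $k$.

(2) Probe $x$. Let the water level $\lambda$ be the least number for which $W=\{k:\hat\nabla_kf(x)\le\lambda\}$ satisfies $\|x_W\|\ge\kappa$.

(3) Probe $y=\min\{c,\ x+r+\alpha e\}$. Put $p=y-x$ and
$$B=\{k:\hat\nabla_kf(y)>\lambda+\kappa\hat f(x)\},\qquad \Gamma=\sum_{k\in B}p_k\big(\hat\nabla_kf(y)-\lambda\big).$$

(4) Carry out the first case that applies.

- (a) *Move.* If $\hat f(y)>(1+\kappa)\hat f(x)$, replace $x$ by $(1-\theta)y/\|y\|$.
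- (b) *Move.* If $\Gamma\ge\tau\hat f(x)$, replace $x$ by $x+p_B-(\|p_B\|/\|x_W\|)\,x_W$.
- (c) *Search.* Let $U=\{k\in B:y_k<c_k\}$. Multiply $r_k$ by $A$ for $k\in U$, and by $1-\kappa$ for $k\notin U$.

(5) Replace $e$ by $\max\{e,x\}$. If $N$ searches have been made, output $x$. Otherwise, go to (2).

**Remarks 3.1.** SAM is anonymous. The vector $r$ holds the trial powers. The vector $e$ dominates all past operating points, so step (3) also tests whether power withdrawn earlier should be restored.

## 4 Convergence of Algorithm SAM

Two lemmas are needed. The first bounds the number of moves. The second shows that every search certifies near-optimality among the allocations that do not exceed $e$ on $U$.

**Lemma 1.** *All probes of SAM lie in $V$. Throughout, $\|x\|=1-\theta$, $\|p\|\le\theta$ and $0\le\lambda\le2f(x)$. Every move increases $f(x)$, and there are at most $40AH^2\kappa^{-6}$ moves. Each SU belongs to $U$ in at most $R$ searches.*

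*Proof.* See Appendix 1. $\square$

**Lemma 2.** *Scale $f$ so that $f^*=1$. In every search, $G=\nabla f(y)$ satisfies*
$$f(y)\le f(x)+O(\kappa),\qquad G\le\nabla f(x),\qquad x\cdot(\nabla f(x)-G)=O(\kappa). \tag{5}$$
*Moreover, if $0\le z\le c$, $\|z\|\le2$ and $z_U\le e_U$, then*
$$G\cdot(z-y)\le\lambda(\|z\|-1)+O(\kappa), \tag{6}$$
$$f(z)\le f(x)+\lambda(\|z\|-1)+O(\kappa). \tag{7}$$
*The implied constants do not depend on $\kappa_0$.*

*Proof.* See Appendix 2. $\square$

**Theorem 4.1.** *Let $0<\varepsilon\le1/2$, $A\ge2$ and $\delta\le\kappa_0^2\varepsilon^3$. For all weights, limits and channels of arbitrary rank, SAM attains relative error $\varepsilon$ with*
$$O\!\left(\frac1{\sqrt\varepsilon}\Big(1+\frac{\log K}{\log A}\Big)+\frac{A\log^2(A\log 2K)}{\varepsilon^{9}}\right) \tag{8}$$
*probes that are $\delta$-accurate.*

*Proof.* By Lemma 1, there are at most $R+2N+80AH^2\kappa^{-6}$ probes, which gives (8). It remains to bound the error.

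Scale $f$ so that $f^*=1$. Number the searches $t=1,\dots,N$, and write $x^t,y^t,e^t,\lambda_t,U_t$ for their data. The gaps $\Delta_t=1-f(x^t)$ are nonincreasing, and $x^t\le e^s$ for $s\ge t$.

Fix $t\le N-2R$ and $0<\sigma\le1/2$. Write $x=x^t$, $y=y^t$ and $G=\nabla f(y)$, and put
$$u=\big((x^*-x)_+\big)_{U_t},\quad v=x^*-u,\quad \mu_t=\|u\|,\quad \rho_t=\Delta_t-\Delta_{t+2R},\quad \Lambda=\max_{t<s\le t+2R}\lambda_s\le2 .$$
We bound the two terms on the right of (4).

*The gain from adding $u$.* Define
$$\iota_k=f(x+\sigma u_{\{1,\dots,k\}})-f(x+\sigma u_{\{1,\dots,k-1\}})-\sigma\Lambda u_k .$$
By (P2), increments of $f$ decrease as the base point increases. Thus every index set $J$ satisfies
$$\sum_{k\in J}\iota_k\le f(x+\sigma u_J)-f(x)-\sigma\Lambda\|u_J\| .$$
Let $t<s\le t+2R$ and $J=\{k\notin U_s:\iota_k>0\}$. Inequality (7) for search $s$ applies to $z=x+\sigma u_J$ and gives
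$$\sum_{k\notin U_s}(\iota_k)_+\le\rho_t+O(\kappa).$$
Sum this over the $2R$ values of $s$. By Lemma 1, each $k$ is counted at least $R$ times. Hence $\sum_k\iota_k\le2\rho_t+O(\kappa)$. Since $y\ge x$,
$$f(y+\sigma u)-f(y)\le f(x+\sigma u)-f(x)\le\sigma\Lambda\mu_t+2\rho_t+O(\kappa). \tag{9}$$

*The cost of freeing power for $u$.* We have $\|x\|-\|v\|\ge\mu_t-\theta$. So there is a vector $d$ with $0\le d\le(x-v)_+$ and $\|d\|=(\mu_t-\theta)_+$. The vector $v+d$ lies in $V$ and is at most $x$ on $U_t$. By (6) and then (5),
$$G\cdot(v-y)\le-G\cdot d+O(\kappa)\le-d\cdot\nabla f(x)+O(\kappa).$$
Next, apply (7) to $x-\sigma d$ in a search $s\in(t,t+2R]$ with $\lambda_s=\Lambda$. This gives
$$f(x-\sigma d)\le f(x)+\rho_t-\sigma\Lambda\mu_t+O(\kappa).$$
Comparison with (3) bounds $d\cdot\nabla f(x)$ from below, and we obtain
$$G\cdot(v-y)\le-(1-\sigma)\Lambda\mu_t+\frac{\rho_t+O(\kappa)}{\sigma}. \tag{10}$$

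*Summation.* Substitute (9) and (10) into (4), and use $u+v=x^*$ and (5). The terms in $\Lambda\mu_t$ combine to $2\sigma\Lambda\mu_t$. For an absolute constant $\kappa_1\ge1$, we get
$$\Delta_t\le4\sigma\mu_t+\frac{4\rho_t+\kappa_1\kappa}{\sigma}. \tag{11}$$
Fix $\kappa_0=\min\{10^{-4},1/(16\kappa_1)\}$. By Lemma 1, $\sum_t\mu_t\le R\|x^*\|\le R$. By telescoping, $\sum_{t\ge t'}\rho_t\le2R\Delta_{t'}$.

Let $t_j=1+144R(2^j-1)$, and let $j^*$ be the least integer with $4^{-j^*}\le\varepsilon$. Then $t_{j^*}+2R\le N$. We show by induction that $\Delta_{t_j}\le4^{-j}$ for $0\le j\le j^*$. The case $j=0$ is clear.

For $j<j^*$, take $\sigma=2^{-j-1}$ and average (11) over $t_j\le t<t_{j+1}$. Since $\kappa\le\kappa_08^{-j}$,
$$\Delta_{t_{j+1}}\le\frac{2R\,2^{-j}+16R\,2^{-j}}{144R\,2^j}+2^{j+1}\kappa_1\kappa\le\frac{4^{-j}}8+\frac{4^{-j}}8=4^{-j-1}.$$
Therefore $\Delta_N\le\varepsilon$. $\square$

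## 5 Worst-case examples and complexity analysis

We consider three settings.

- **(I)** The SIMO model, exact probes, and anonymous algorithms.
- **(II)** The SIMO model, $K^{-1/3}$-accurate probes, and all randomized algorithms.
- **(III)** The arbitrary-rank model, exact probes, and all deterministic algorithms.

In (II), an algorithm must succeed with probability at least $1/2$ for every instance and every admissible way of answering its probes.

### 5.1 Channels that hide their best users

Index the antennas by a finite set $\Omega$ of size $m$, and let $E$ denote the uniform average over $\Omega$. The *profile* of SU $k$ is the diagonal of $\mathbf Q_k$, viewed as a function on $\Omega$.

The SUs will form $L$ groups, each divided into levels $0,\dots,D$ of geometrically decreasing size. Level $D$ contains the useful SUs. The next definition ensures that a probe separates only one level of one group from the levels above it.

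**Definition 5.1** (Ladder). Let $q\ge2$, $D\ge1$ and $1\le L\le q$ be integers, and let $m\le q^D$. Put $\gamma=q^{-2}$ and $n_j=(j-1)D$. A *ladder* consists of $\sigma$-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_{LD}$ on $\Omega$, an $\mathcal F_0$-measurable function $\nu\ge1$, and functions $b_{j,i}:\Omega\to[0,q^2/2]$ for $1\le j\le L$ and $0\le i\le D$. These functions have a common positive mean and satisfy:

- **(L1)** $b_{j,i}\ge\gamma b_{j,i+1}$ for $i<D$.
- **(L2)** $b_{j,0}$ is $\mathcal F_0$-measurable, and $b_{j,i}$ is $\mathcal F_{n_j+i}$-measurable.
- **(L3)** $E[b_{j,i}\mid\mathcal F_n]=E[b_{j,D}\mid\mathcal F_n]$ for $0\le n<n_j+i$.

The profile of level $i$ in group $j$ is
$$a_{j,i}=\frac{b_{j,i}-\gamma b_{j,i+1}}{1-\gamma}\quad(i<D),\qquad a_{j,D}=b_{j,D}. \tag{12}$$
It takes values in $[0,q^2]$. Let $\mathcal A_n$ be the convex hull of
$$\{0\}\ \cup\ \{a_{j,i}:i<D,\ n_j+i<n\}\ \cup\ \{b_{j,i}:i=0\text{ or }n_j+i\le n\}.$$
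By (L2), every member of $\mathcal A_n$ is $\mathcal F_n$-measurable. Finally, put
$$\Phi(\psi)=E\log(1+\psi/\nu),\qquad \psi^*=\frac1L\sum_{j=1}^L b_{j,D}.$$

**Lemma 3.** *Fix a ladder. Let $K\ge q^{90D}$ exceed a sufficiently large absolute constant, and let $T<LD$. In each of the settings (I)–(III), every algorithm with at most $T$ probes has an instance with $K$ SUs, unit weights and at most $m+1$ antennas on which its output $x$ satisfies*
$$\frac{f(x)}m\le\max_{\psi\in\mathcal A_T}\Phi(\psi)+K^{-1/3},\qquad \frac{f^*}m\ge\Phi(\psi^*)-K^{-1/3}. \tag{13}$$
*In (II), this holds with probability at least $0.9$ under suitable admissible replies.*

*Proof.* See Appendix 3. $\square$

### 5.2 The lower bounds

**Theorem 5.1.** *Let $K$ exceed a sufficiently large absolute constant. In each of the settings (I)–(III), the following statements hold, even for unit weights and at most $K^{1/90}+1$ antennas.*

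*(a) No algorithm with $T$ probes guarantees a fraction of $f^*$ larger than*
$$9\sqrt{T+1}\;K^{-1/(180(T+1))}.$$

*(b) For $K^{-1/50}\le\varepsilon\le1/2$, the worst-case number of probes needed for relative error $\varepsilon$ is*
$$\Omega\!\left(\frac{\log K}{\sqrt\varepsilon\,\log(\varepsilon^{-1}\log K)}\right).$$

*Proof.* Define $\varphi$ on $\{1,\dots,q\}$ by $\varphi(1)=q-1+1/q$ and $\varphi=1/q$ elsewhere. It has mean $1$ and takes values in $[1/q,q]$.

*Part (a).* Let $L=1$, $D=T+1$ and $q=\lfloor K^{1/(90D)}\rfloor$. If $q<2$, the stated fraction exceeds $1$, so assume $q\ge2$.

Take $\Omega=\{1,\dots,q\}^D$ with coordinates $\omega_0,\dots,\omega_{D-1}$. Let $\mathcal F_n$ be generated by the coordinates of index at most $n$. Then
$$\nu=1,\qquad b_{1,i}=\varphi(\omega_i)\quad(i<D),\qquad b_{1,D}=1$$
is a ladder, because the coordinates are independent. It has $\Phi(\psi^*)=\log2$.

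Let $\psi\in\mathcal A_T$. Then $E\psi\le1$, and $\psi\le2/q$ wherever no coordinate equals $1$. The remaining set has probability at most $D/q$. On that set, use $\log(1+\psi)\le\sqrt\psi$ and the Cauchy–Schwarz inequality. This gives
$$\Phi(\psi)\le2/q+\sqrt{D/q}\le3\sqrt{D/q}.$$
By (13), $f(x)/f^*\le6\sqrt{D/q}$. Since $q\ge K^{1/(90D)}/2$, part (a) follows.

*Part (b).* For $\varepsilon>10^{-4}$, apply (a) with $T+1=\lfloor\log K/(180\log\log K)\rfloor$. The resulting fraction is at most $9/\sqrt{\log K}<1/2$.

For $\varepsilon\le10^{-4}$, put
$$L=\Big\lfloor\frac1{50\sqrt\varepsilon}\Big\rfloor,\qquad q=4L\lceil\log K\rceil,\qquad D=\Big\lfloor\frac{\log K}{90\log q}\Big\rfloor,\qquad T=(L-1)D .$$
For large $K$ we have $L\ge2$, $D\ge1$ and $q\ge\max\{4L,2D\}$. The number $T$ has at least the order claimed in (b). We show that $T$ probes do not suffice.

*The ladder.* Let $\Omega=\{0,\dots,2L\}\times\{1,\dots,q\}^{D-1}$. Call the first coordinate the *cell*, and call the others $\omega=(\omega_1,\dots,\omega_{D-1})$. For $j\le L$, *block* $j$ consists of the cells $2j-2$ and $2j-1$. Block $L+1$ is the cell $2L$.

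Let $\chi_l$ be the indicator of cell $l$. Let $\bar\chi_j$ be the arithmetic mean of the indicators of the cells in block $j$. Put $\nu=1+\chi_0$ and
$$b_{j,0}=L(\bar\chi_j+\bar\chi_{j+1}),\qquad b_{j,D}=L(\chi_{2j-1}+\chi_{2j}),$$
$$b_{j,i}=L\big(\varphi(\omega_i)\chi_{2j-1}+\bar\chi_{j+1}\big)\qquad(0<i<D).$$
Thus the PUs occupy cell $0$, and the useful SUs fill all other cells evenly: $\nu+\psi^*=2$.

For $n=n_j+i$ with $0\le i<D$, let $\mathcal F_n$ record the following data about a point of $\Omega$:

- its block;
- the whole point, if its block precedes $j$;
- its cell and $\omega_1,\dots,\omega_i$, if its block is $j$.

Let $\mathcal F_{LD}$ record everything.

All $b_{j,i}$ have mean $2L/(2L+1)$. Their supports do not grow with $i$, and their nonzero values lie in $[L/q,Lq]$. This gives (L1). Condition (L2) is immediate.

For $n<n_j$, every $b_{j,i}$ has conditional mean $b_{j,0}$. For $n_j\le n<n_j+i$, both $b_{j,i}$ and $b_{j,D}$ have conditional mean $L(\chi_{2j-1}+\bar\chi_{j+1})$. This gives (L3).

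*The gap.* At least half of the vectors $\omega$ have no coordinate equal to $1$. Fix such an $\omega$, and define the imbalance
$$\ell(\psi)=\sum_{j=1}^L\big[\psi(2j-2,\omega)-\psi(2j-1,\omega)\big].$$
We have $\ell(\nu)=1$ and $\ell(b_{j,0})=0$. For $j<L$, we also have $\ell(b_{j,D})=0$, and $\ell(b_{j,i})=-L/q\in[-1/4,0]$ when $0<i<D$. By (12), $\ell(a_{j,i})\ge-1/2$ for $j<L$.

Since $T=n_L$, group $L$ contributes only $b_{L,0}$ to $\mathcal A_T$. Therefore $\ell(\nu+\psi)\ge1/2$ for every $\psi\in\mathcal A_T$.

Put $\zeta=(\nu+\psi)/2-1$. The functional $\ell$ vanishes on constants, so $\ell(\zeta)\ge1/4$. Averaging over $\omega$ gives
$$E|\zeta|\ge\frac1{8(2L+1)}\ge\frac1{20L}.$$
Also $E\zeta\le0$, because $E\psi\le E\psi^*$. The function $t-\log(1+t)$ is convex and increasing for $t\ge0$, and is at least $t^2/3$ on $[0,1/2]$. Jensen's inequality now gives
$$\Phi(\psi^*)-\Phi(\psi)\ge E[\zeta-\log(1+\zeta)]\ge E\big[|\zeta|-\log(1+|\zeta|)\big]\ge\frac1{1200L^2}>2\varepsilon .$$
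Finally, $1/2<\Phi(\psi^*)<1$ and $2K^{-1/3}<\varepsilon$. Hence (13) yields $f(x)<(1-\varepsilon)f^*$. $\square$

**Corollary 5.1.** *Let $K$ be sufficiently large, and let $(\log K)^{-1/10}\le\varepsilon\le1/2$. In each of the settings (I)–(III), with the number of antennas unrestricted, the optimal worst-case number of probes for relative error $\varepsilon$ is*
$$\Theta\!\left(\frac{\log K}{\sqrt\varepsilon\,\log\log K}\right).$$
*For fixed $T\ge1$ and $K\to\infty$, the best fraction of $f^*$ that $T$ probes can guarantee is $K^{-\Theta(1/T)}$.*

*Proof.* Take $A=(\log K)^{1/20}$ in Theorem 4.1. The second term of (8) is then $O((\log K)^{19/20}(\log\log K)^2)$, which is of lower order. For large $K$, we have $K^{-1/3}\le\kappa_0^2\varepsilon^3$, so SAM applies in all three settings. Theorem 5.1(b) gives the matching lower bound. The last statement combines Proposition 3.1 with Theorem 5.1(a). $\square$

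**Remarks 5.1.** In setting (I), the proof uses only that the $n$th point is constant on the classes of time $n$ defined in Appendix 3. By Remarks 2.1, the $n$th iterate of AWCR has this property for every choice of scale factors. Theorem 5.1 therefore holds for AWCR with $T$ counting iterations, even if an exact line search is free.

## 6 Conclusion

In the three settings studied here, the worst-case number of rounds cannot be independent of the number of users. For large $K$ and $(\log K)^{-1/10}\le\varepsilon\le1/2$, it has order $\varepsilon^{-1/2}\log K/\log\log K$. A monotonic feasible-point method attains this order.

The results are asymptotic, and the constants are far from practical. The hard instances use growing antenna arrays, so they do not conflict with the four-antenna simulations of [1]. The lower bounds count probes and do not restrict methods that read the channel vectors directly. We have not proved a lower bound for non-anonymous algorithms with exact probes in the SIMO model, or for randomized algorithms with exact probes.

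## Appendix 1

### Proof of Lemma 1

We show by induction that each pass starts with
$$0\le x\le c,\qquad\|x\|=1-\theta,\qquad\|r\|\le\theta/2,\qquad\|e\|\le5H/\kappa . \tag{14}$$
This holds after step (1). At that point, Proposition 3.1 and (P1) also give $\log(f^*/f(x))\le H$.

Assume (14). Then $\|p\|\le\|r\|+\alpha\|e\|\le\theta$, so $y\in V$.

By the choice of $\lambda$, the SUs with $\hat\nabla_kf(x)<\lambda$ carry power less than $\kappa$. Thus $\lambda(1-\theta-\kappa)\le(1+\delta)f(x)$ by (P1). Together with the definition of $B$, this gives
$$0\le\lambda\le2\min\{f(x),\hat f(x)\},\qquad \kappa\hat f(x)\|p_B\|\le\Gamma,\qquad \lambda\|p_B\|\le2\Gamma/\kappa . \tag{15}$$

In either kind of move, the new point $x'$ satisfies $0\le x'\le y$ and $\|x'\|=1-\theta$. In case (a), concavity gives
$$f(x')\ge(1-\theta)f(y)\ge(1+\kappa/2)f(x).$$
In case (b), put $a=\|p_B\|/\|x_W\|\le\kappa^2$. First remove $ax_W$, using (3). Then add $p_B$, using $\nabla f(x')\ge\nabla f(y)$. By (15),
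$$f(x')-f(x)\ge\frac{\Gamma+\lambda\|p_B\|}{1+\kappa^2}-\frac{\lambda\|p_B\|}{(1-\kappa^2)^2}\ge\frac{\Gamma}{1+\kappa^2}-8\kappa\Gamma\ge\frac\Gamma2 .$$
Moreover, $\Gamma/2\ge\frac13f(x)\max\{\tau,\kappa\|p_B\|\}$. Hence, in both cases,
$$\log f(x')-\log f(x)\ge\tfrac14\max\{\tau,\ \kappa\|(x'-x)_+\|\}.$$
The total increase of $\log f$ is at most $H$. So there are at most $4H/\tau=40AH^2\kappa^{-6}$ moves. A move increases $\|e\|$ by at most $\|(x'-x)_+\|$, so $\|e\|\le1+4H/\kappa\le5H/\kappa$.

In a search, $\Gamma<\tau\hat f(x)$, and (15) gives $\|p_B\|\le\tau/\kappa$. Since $r_k\le p_k$ on $U$, the new vector $r$ has norm at most
$$(1-\kappa)\theta/2+A\tau/\kappa=(1-\kappa)\theta/2+\kappa\alpha\le\theta/2 .$$
This completes the induction.

Suppose SU $k$ lies in $U$ in $n$ searches. Its trial power starts at $\theta/(2K)$ and never exceeds $\theta/2$. Therefore $A^n(1-\kappa)^N\le K$, and
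$$n\le\frac{\log K+2\kappa N}{\log A}\le\frac R2+3\kappa N\le R.\qquad\square$$

## Appendix 2

### Proof of Lemma 2

Since case (a) fails, $f(y)\le f(x)+O(\kappa)$. Since case (b) fails, (15) gives
$$p_B\cdot G\le\frac{\Gamma+\lambda\|p_B\|}{1-\delta}=O(\tau/\kappa)=O(\kappa\alpha).$$
On $U$ we have $p_k\ge\alpha e_k$, so $e_U\cdot G=O(\kappa)$. Outside $B$ we have $G_k\le\lambda+O(\kappa)$. Hence $p\cdot G=O(\theta+\kappa\alpha)=O(\kappa)$.

By (P2), $G\le\nabla f(x)$. By (P3),
$$x\cdot(\nabla f(x)-G)\le y\cdot G-x\cdot G=p\cdot G=O(\kappa).$$
This proves (5).

Apart from SUs of total power less than $\kappa$, every SU has $\nabla_kf(x)\ge\lambda/(1+\delta)$. Therefore
$$\sum_ky_k(\lambda-G_k)_+\le\lambda\theta+\sum_kx_k(\lambda-\nabla_kf(x))_++x\cdot(\nabla f(x)-G)=O(\kappa).$$
For $z$ as in the lemma, it follows that
$$\sum_k(G_k-\lambda)(z_k-y_k)\le\sum_k(G_k-\lambda)_+(z_k-y_k)_++O(\kappa).$$
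The sum on the right has three parts.

- The indices outside $B$ contribute $O(\kappa)\|z\|=O(\kappa)$.
- The indices in $B\setminus U$ contribute zero, because $z_k\le c_k=y_k$.
- The indices in $U$ contribute at most $e_U\cdot G=O(\kappa)$.

Since $\|y\|\ge1-\theta$, this proves (6). Concavity at $y$ and (5) then give (7). $\square$

## Appendix 3

### Proof of Lemma 3

Take unit weights, $\mathbf C_0=\operatorname{diag}(\nu)$ and $c_k=K^{-9/10}$. Let $P_t$ be $m$ times the common mean of the profiles. Denote the probes by $x^0,\dots,x^{T-1}$ and the output by $x^T$.

Let $a_k$ be the profile of SU $k$. If $\sum_kx_k\mathbf Q_k=\operatorname{diag}(\psi)$, then
$$f(x)=m\Phi(\psi),\qquad\nabla_kf(x)=m\,E\big[a_k/(\nu+\psi)\big]. \tag{16}$$
Conditioning on $\mathcal F_n$ and using (L3) and (12) gives the following fact.

**(∗)** *For $\psi\in\mathcal A_n$ and fixed $j$, the number $E[a/(\nu+\psi)]$ is the same for all $a\in\{a_{j,i},b_{j,i}:n_j+i>n\}$.*

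In (I) and (II), an SU of group $j$ and level $i$ has profile $a_{j,i}$. The levels $i,\dots,D$ together have proportion, or probability, $\gamma^i$. By (12), their mean profile is $b_{j,i}$.

The *class at time $n$* of such an SU is the pair $(j,\min\{i,(n-n_j)_+\})$. The classes refine as $n$ increases. The mean profile $\bar a_k^n$ of the class of SU $k$ belongs to $\mathcal A_n$. By (∗), for $\psi\in\mathcal A_n$ the derivative in (16) depends only on the class of $k$ at time $n+1$.

**Setting (I).** Give each group $K'$ SUs, where $K'$ is the largest multiple of $mq^{2D}$ not exceeding $K/L$. Use the exact level proportions. The size of each level is then a multiple of $m$.

Identify $\Omega$ with $\{0,\dots,m-1\}$. Divide each level equally among the $m$ channels
$$\mathbf h(\omega)=\sqrt{a_{j,i}(\omega)}\,\exp(2\pi\sqrt{-1}\,l\omega/m),\qquad 0\le l<m .$$
The average of $\mathbf h^\dagger\mathbf h$ over a level is $\operatorname{diag}(a_{j,i})$.

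Connect any leftover SUs only to one extra antenna, whose noise and PU power is $KP_t$. They add at most $1/K$ to $f$ and do not affect the other derivatives. We omit them from the sums below.

We claim that $x^n$ is constant on the classes of time $n$. This holds for $n=0$ by anonymity. If it holds up to time $n$, then
$$\sum_kx_k^n\mathbf Q_k=\operatorname{diag}(\psi^n),\qquad \psi^n=\sum_kx_k^n\bar a_k^n\in\mathcal A_n,$$
and likewise at earlier times. By (16), all derivatives reported so far are constant on the classes of time $n+1$. Anonymity then gives the claim for $n+1$.

At $n=T$ we obtain the first inequality of (13). For the second, spread power $1/L$ equally over level $D$ of each group. Each of these SUs gets at most $2q^{2D}/K\le K^{-9/10}$. This allocation is feasible and has value $m\Phi(\psi^*)$.

**Setting (II).** Split the SUs into groups of size at least $\lfloor K/L\rfloor$. Draw their levels independently. Let $\mathbf h_k(\omega)=\pm\sqrt{a_k(\omega)}$, with independent uniform signs. Here $\bar a_k^n$ is the conditional expectation of $a_k$ given its class at time $n$.

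Fix the random choices of the algorithm. Consider an ideal run in which, with $\psi^n=\sum_kx_k^n\bar a_k^n\in\mathcal A_n$, probe $n$ is answered by
$$\hat\nabla_kf=m\,E\frac{a_k}{\nu+\psi^n},\qquad \hat f=\int_0^1\sum_kx_k^n\,m\,E\frac{a_k}{\nu+t\psi^n}\,dt . \tag{17}$$
By (∗) and induction, $x^n$ is a function of the classes at time $n$.

Given those classes, the matrices $\mathbf Q_k=\mathbf h_k^\dagger\mathbf h_k$ are independent. They have means $\operatorname{diag}(\bar a_k^n)$ and entries in $[-q^2,q^2]$. Also $\sum_k(x_k^n)^2\le K^{-9/10}$. By Hoeffding's inequality, a given entry of $\sum_kx_k^n\mathbf Q_k-\operatorname{diag}(\psi^n)$ exceeds $K^{-2/5}$ in absolute value with probability at most
$$2\exp\big(-K^{1/10}/(2q^4)\big)\le2\exp\big(-K^{1/18}/2\big).$$
There are $m^2(T+1)\le K$ entries in all. For large $K$, with probability at least $0.99$, all these error matrices have spectral norm at most $mK^{-2/5}\le\delta/2$, where $\delta=K^{-1/3}$.

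On this event, since $\nu\ge1$, the following holds in the semidefinite order for $0\le t\le1$:
$$(1-\delta/2)\operatorname{diag}(\nu+t\psi^n)\ \preceq\ \mathbf C_0+t\sum_kx_k^n\mathbf Q_k\ \preceq\ (1+\delta/2)\operatorname{diag}(\nu+t\psi^n). \tag{18}$$
By (2) and the identity $f(x)=\int_0^1x\cdot\nabla f(tx)\,dt$, the replies (17) are $\delta$-accurate.

In the actual run, give the reply (17) whenever it is admissible, and the exact reply otherwise. On the event above, the two runs coincide. Taking determinants in (18) with $n=T$ and $t=1$ gives the first inequality of (13).

The expected size of level $D$ in each group is at least $K^{29/30}/2$. By Chebyshev's inequality, with probability at least $0.99$ all these sizes exceed $K^{9/10}$. Spreading power $1/L$ equally over each of them is then feasible. Condition on all levels and apply the same concentration bound to this allocation. With probability at least $0.99$, its value is at least $m(\Phi(\psi^*)-\delta)$.

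Both inequalities thus hold with probability at least $0.9$ over the instance and the algorithm's choices. By averaging, some fixed instance has the same property.

**Setting (III).** Take $\mathbf Q_k=\operatorname{diag}(a_k)$, with the profiles chosen during the run. Use groups of size at least $\lfloor K/L\rfloor$. Initially, every SU of group $j$ is *open* and has the provisional profile $b_{j,0}$. Put $x^n=0$ for $n>T$.

Process the times $n=0,\dots,LD-1$ in order, writing $n=n_j+i$ with $0\le i<D$. We maintain that, when $x^n$ is announced, all provisional profiles lie in $\mathcal A_n$ and the open SUs of group $j$ have profile $b_{j,i}$. In particular, $\psi^n=\sum_kx_k^na_k\in\mathcal A_n$.

Let $J$ be the set of open SUs of group $j$. Consider the vectors $\xi\in[0,1]^J$ with
$$\sum_{k\in J}\xi_k=\gamma|J|,\qquad\sum_{k\in J}\xi_kx_k^s=\gamma\sum_{k\in J}x_k^s\quad(0\le s\le n). \tag{19}$$
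This polytope contains the constant vector $\gamma$, so it has a vertex $\xi$. A vertex has at most $n+2$ fractional entries.

Give each $k\in J$ the new profile $\xi_kb_{j,i+1}+(1-\xi_k)a_{j,i}$, which lies in $\mathcal A_{n+1}$. Keep $k$ open exactly when $\xi_k=1$. By (12) and (19), none of $\psi^0,\dots,\psi^n$ changes. By (∗), no derivative at an earlier probe changes. If $n<T$, answer probe $n$ exactly, using the new profiles.

All replies are therefore exact for the final instance. Since $\psi^T\in\mathcal A_T$, the first inequality of (13) holds.

Each update leaves at least $\gamma|J|-(LD+1)$ SUs of the group open. At the end, group $j$ has at least
$$\gamma^D\lfloor K/L\rfloor-2(LD+1)\ge K^{9/10}$$
SUs with profile $b_{j,D}$. Spreading power $1/L$ equally over them in each group gives $f^*\ge m\Phi(\psi^*)$. $\square$
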